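# Symmetric Hopfield storage fails at load 1.9: a short proof by smoothing

Claude

*Autonomous unpublished manuscript*

## Problem and notation

Choose a set of $m$ distinct patterns $s^1,\dots,s^m\in\{-1,1\}^n$ uniformly at random. Let $p_n(m)$ be the probability that some real symmetric zero-diagonal $J$ and some biases $h$ *store* them, meaning that $s_i^\mu((Js^\mu)_i+h_i)>0$ for all $\mu,i$. The two storage thresholds are

$$\alpha_-=\sup\{u>0: p_n(\lfloor un\rfloor)\to1\},\qquad \alpha_+=\inf\{u>0: p_n(\lfloor un\rfloor)\to0\}.$$

The main theorem of the report [R26] states that $\limsup_n p_n(\lfloor un\rfloor)\le3.2\cdot10^{-15}$ at $u=2-10^{-29}$, so that $\alpha_-\le2-10^{-29}$. We prove that the probability tends to zero at every fixed load above an explicit $u_*<1.9$:

$$\boxed{\alpha_-\le\alpha_+\le u_*:=\frac32+\frac1{\sqrt{2\pi}}=1.8989\ldots}$$

**Samples and networks.** Until the last step, fix $u\in(1,2]$ and put $m=\lfloor un\rfloor$. The sample is an $m\times n$ matrix $X=(x_{\mu i})$ of independent uniform signs, whose rows are the patterns. Its storage probability is $\bar p_n$.

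We keep the biases on the diagonal. A *network* is then a symmetric matrix $W$, with $W_{ii}=h_i$ and $W_{ij}=J_{ij}$ for $j\ne i$. Its *fields* and *margins* are

$$Z_{\mu i}=W_{ii}+\sum_{j\ne i}x_{\mu j}W_{ij},\qquad Y_{\mu i}=x_{\mu i}Z_{\mu i}=(A_iW_i)_\mu .$$

Here $W_i$ is row $i$ of $W$, and $A_i$ has entries $x_{\mu i}x_{\mu j}$ in column $j\ne i$ and $x_{\mu i}$ in column $i$. For each $i$, the entries of $A_i$ are independent uniform signs.

**Norms.** For scalars or arrays depending on $X$, write $\langle F,F'\rangle=\mathbb E\sum_kF_kF'_k$ and $\|F\|^2=\langle F,F\rangle$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_{\rm F},\|\cdot\|_{\rm op}$ are the usual ones and involve no expectation. The operations $|F|$ and $F_-=\max(-F,0)$ act entrywise.

**Rules and noise.** A *rule* is a network-valued function $V(X)$ that ignores the order of the patterns and satisfies $\|V\|\le1$. For $0<\rho<1$, obtain $X'$ from $X$ by flipping each bit independently with probability $(1-\rho)/2$. The *noise operator* is $T_\rho f(X)=\mathbb E[f(X')\mid X]$. In the orthonormal expansion

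$$f=\sum_{S\subset[m]\times[n]}\hat f(S)\chi_S,\qquad \chi_S=\prod_{(\mu,j)\in S}x_{\mu j},$$

it multiplies the monomial $\chi_S$ by $\rho^{|S|}$.

**Projections.** Let $\mathbb E^\mu$ average over row $\mu$ of $X$, and let $\mathbb E_j$ average over column $j$. The part of $f$ that is *linear in column $j$* is

$$L_jf=\sum_\mu x_{\mu j}\,\mathbb E_j[x_{\mu j}f],\qquad\text{with}\qquad \|L_jf\|^2=\sum_\mu\big\|\mathbb E_j[x_{\mu j}f]\big\|^2. \tag{1}$$

This orthogonal projection keeps the monomials with exactly one variable in column $j$. Its complement is $N_j=I-L_j$. On $m\times n$ arrays, define $(LF)_{\mu i}=L_iF_{\mu i}$ and $N=I-L$.

## How the argument for $\alpha_+<1.9$ works

This outline omits lower-order errors, which are bounded in the proofs.

**Storing networks can be smoothed.** Choose a storing network $V(X)$ and put $W=T_\rho V$, with $\rho$ near 1. The constraints are linear in the network, so $W$ nearly satisfies them. Its norm stays away from zero as long as the storage probability does (Theorems A and B).

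**Each field has two parts.** After smoothing, $Z\approx z+r$. The *cavity field* $z_{\mu i}$ does not depend on the target bit $x_{\mu i}$, and $\|z\|^2\approx m\|W\|^2$. It is as likely to have the wrong sign as the right one. The *reaction* $r$ has to correct it, which requires $\|r\|^2\ge\frac12\|z\|^2$. Cauchy–Schwarz gives $\|r\|^2\le n\|W\|^2$, and we recover Cover's bound $u\le2$.

**Symmetry counts the nonlinear part twice.** The coupling $W_{ij}$ contributes to the reaction of neuron $j$ only through its part linear in column $i$. Whatever neuron $i$ uses nonlinearly in its own column is therefore lost to neuron $j$. This improves the estimate to $\|Lr\|^2+2\|Nr\|^2\le n\|W\|^2$ (Theorem C).

**Correcting signs is nonlinear.** The smallest correction of $z$ is $(x|z|-z)/2$. More than a tenth of its squared norm is nonlinear (Theorem D). Combining the last two facts lowers the bound from 2 to $u_*$ (Theorem E).

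## Relation to the earlier proof

The report [R26] reconstructs a manuscript called *Toward 1.9*. It shows that near load 2 the feasible rows of each neuron cluster around a centre, and that the centres cannot be rescaled into a nearly symmetric matrix. It also describes a second manuscript, *upper_bound_3*, whose claim $\alpha_+\le1.999999$ it had not yet checked, and it lists load 1.9 as open. We know both manuscripts only through the report.

The proof below uses none of their results. It needs no centres, cone diameters, Gordon comparison or numerical verification. Beyond elementary probability, its inputs are four classical inequalities, stated as (T1)–(T4) in the Appendix.

**Table 1.** What replaces each step of [R26].

| Step in [R26] | Here |
|---|---|
| Theorem P: coercivity on the positive orthant | Not needed |
| Theorem Q: narrow feasible cones | Not needed |
| Theorem R: $\ell_1$ bound with an explicit constant | A net argument; any positive constant suffices |
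| Theorems L, M and their projector estimates | Second-moment bounds for a smoothed rule |
| Theorem S: numerical comparison | One application of Cauchy–Schwarz |

## Results

**Theorem A** (Total margin)**.** There are $c_0=c_0(u)>0$ and an absolute $K$ such that the following event $G$ has probability $1-o(1)$: every $A_i$ has $\|A_i\|_{\rm op}\le K\sqrt m$, and every network $W$ that stores $X$ satisfies

$$\sum_{\mu,i}Y_{\mu i}\ge c_0\,n^{3/2}\|W\|_{\rm F}.$$

*Proof.* Fix $i$ and write $A=A_i$. Each exceptional event below has exponentially small probability, so the conclusions hold for all $i$ together. By (T1) we may discard the event $\|A\|_{\rm op}>K\sqrt m$. For a small constant $\gamma>0$, call a unit vector *spread* if at least $\gamma n$ of its coordinates have modulus at least $\gamma/\sqrt n$.

*Step 1: a unit $w$ with $Aw\ge0$ is spread.* For a fixed unit $v$, each entry $\xi$ of $Av$ is symmetric, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. The Paley–Zygmund inequality gives $\Pr(\xi\le-\frac12)\ge\frac3{32}$. By Hoeffding's inequality, except with probability $e^{-m/512}$, at least $m/16$ entries are at most $-\frac12$. Then $Av$ is at distance at least $\sqrt m/8$ from the nonnegative orthant.

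A unit vector that is not spread lies within $\gamma$ of a vector in the unit ball with at most $\gamma n$ nonzero coordinates. The non-spread unit vectors therefore have a $4\gamma$-net of at most $(3e/\gamma^2)^{\gamma n}$ unit vectors. Fix $\gamma$ so small that this is at most $e^{n/1024}$ and $4\gamma K<1/8$. A union bound over the net and the bound on $\|A\|_{\rm op}$ finish the step.

*Step 2: there is $c_1>0$ with $\|Aw\|_1\ge c_1m$ for all spread $w$.* Fix $\theta\in(1/u,1)$ and a small $\varepsilon>0$. For a fixed spread $v$ and large $n$, covering $[-\varepsilon,\varepsilon]$ by intervals of length $\gamma/\sqrt n$ and applying (T2) gives $\Pr(|\xi|\le\varepsilon)\le3\gamma^{-3/2}\varepsilon$. If $\|Av\|_1\le(1-\theta)\varepsilon m$, then at least $\theta m$ entries have modulus at most $\varepsilon$. This has probability at most $2^m(3\gamma^{-3/2}\varepsilon)^{\theta m}$.

Put $\eta=(1-\theta)\varepsilon/(2K)$. The set of spread vectors contains an $\eta$-net of size at most $(3/\eta)^n$. Since $\theta u>1$, the union bound is exponentially small once $\varepsilon$ is a small enough constant. Moving $v$ by at most $\eta$ changes $\|Av\|_1$ by at most $K\eta m$. So $c_1=(1-\theta)\varepsilon/2$ works.

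*Step 3: sum over the rows.* Let $W$ store $X$ and put $t_i=\|W_i\|_2$. Step 1 gives $\|W_i\|_1\ge\gamma^2\sqrt n\,t_i$. By symmetry and Cauchy–Schwarz,

$$\gamma^2\sqrt n\,\|W\|_{\rm F}^2\le\sum_it_i\|W_i\|_1=\sum_j\sum_it_i|W_{ji}|\le\|W\|_{\rm F}\sum_jt_j .$$

By Step 2, the total margin is at least $c_1m\sum_jt_j\ge c_1\gamma^2n^{3/2}\|W\|_{\rm F}$. ∎

*Contribution to the bound.* The total margin is the inner product of $W$ with the Hebbian matrix, whose entries have degree at most two in $X$. So storing networks have a low-degree component, which smoothing cannot erase.

**Theorem B** (Smoothing)**.** There are $c,C>0$, depending only on $u$, and for each $n$ a rule $V$, with the following property. For every $\rho\in[\frac12,1)$, the network $W=T_\rho V$ and its margins $Y$ satisfy

$$\|W\|\ge c\,\bar p_n-o(1),\qquad \|Y_-\|^2\le C(1-\rho)\,m .$$

*Proof.* If $X\in G$ can be stored, let $V(X)$ be a storing network of Frobenius norm 1. Otherwise let $V(X)=0$. Neither $G$ nor the set of storing networks depends on the order of the patterns, so we can make the same choice for all orderings.

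Put $H_{ij}=\sum_\mu(A_i)_{\mu j}$, so that the total margin of $V$ is $\sum_{i,j}H_{ij}V_{ij}$. Each $H_{ij}$ is a sum of $m$ distinct monomials of degree at most two. Hence $\|T_\rho^{-1}H\|\le4n\sqrt m\le6n^{3/2}$. Theorem A and the self-adjointness of $T_\rho$ give the first claim:

$$c_0n^{3/2}\big(\bar p_n-\Pr(G^c)\big)\le\langle H,V\rangle=\langle T_\rho^{-1}H,W\rangle\le6n^{3/2}\|W\|.$$

For the second, put $V'=V(X')$, and let $U$ and $U'$ be the fields of $V'$ on $X$ and on $X'$. Fix $(\mu,i)$ and omit these indices from $x,x',U,U',Y$. By linearity $Y=\mathbb E[xU\mid X]$, and by construction $x'U'\ge0$. Jensen's inequality gives

$$\mathbb E\,Y_-^2\le\mathbb E(xU-x'U')^2 .$$

Condition on $X'$. Then $X$ arises from $X'$ by independent flips of probability $\delta=(1-\rho)/2\le\frac14$. So $U-U'$ has mean $-2\delta(U'-V'_{ii})$ and variance at most $4\delta\|V'_i\|_2^2$, while $(x-x')^2$ has mean $4\delta$. Writing $xU-x'U'=x(U-U')+(x-x')U'$, we get

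$$\mathbb E\big[(xU-x'U')^2\mid X'\big]\le8\delta^2(U'-V'_{ii})^2+8\delta\|V'_i\|_2^2+8\delta U'^2\le12\delta\big(U'^2+\|V'_i\|_2^2\big).$$

Since $V'=0$ unless $X'\in G$, we always have $\sum_{\mu,i}(U'_{\mu i})^2\le K^2m$. Summing over $\mu,i$ gives $\|Y_-\|^2\le12\delta(K^2+1)m$. ∎

*Contribution to the bound.* It remains to show that, above load $u_*$, a smoothed rule with small violations has small norm.

In the next two theorems, $V$ is any rule, $\rho\in(0,1)$ is fixed, and $W=T_\rho V$ has fields $Z$. Error terms may depend on $\rho$, but not on $V$. Define the cavity field, the reaction and the remainder by

$$z_{\mu i}=\mathbb E^\mu W_{ii}+\sum_{j\ne i}x_{\mu j}\,\mathbb E^\mu W_{ij},\qquad r_{\mu i}=\sum_{j\ne i}\mathbb E_j[x_{\mu j}W_{ij}],\qquad e=Z-z-r .$$

Note that $z_{\mu i}$ does not depend on $x_{\mu i}$.

**Theorem C** (Cavity field and reaction)**.** We have $\|z\|^2=m\|W\|^2-O(1)$, $\|z\|^2\le m\|W\|^2$, $\|e\|=O(1)$, and

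$$\|Lr\|^2+2\|Nr\|^2\le n\|W\|^2. \tag{2}$$

*Proof.* Put $\Delta^\mu_{ij}=W_{ij}-\mathbb E^\mu W_{ij}$. It consists of the monomials of $W_{ij}$ that meet row $\mu$. A set $S$ meets at most $|S|$ rows, so

$$\sum_{\mu,i,j}\sum_S(|S|+2)\,\widehat{\Delta^\mu_{ij}}(S)^2\le\sup_{k\ge0}\,k(k+2)\rho^{2k}=O(1). \tag{3}$$

Averaging over row $\mu$ first gives

$$\|z_{\mu i}\|^2=\sum_j\|\mathbb E^\mu W_{ij}\|^2=\sum_j\big(\|W_{ij}\|^2-\|\Delta^\mu_{ij}\|^2\big).$$

Summing and using (3) proves both claims about $z$.

Since $\mathbb E_j[x_{\mu j}\mathbb E^\mu W_{ij}]=0$, we can write $e_{\mu i}=\sum_jf_j$, where

$$f_i=\Delta^\mu_{ii},\qquad f_j=(I-\mathbb E_j)(x_{\mu j}\Delta^\mu_{ij})\quad(j\ne i).$$

For $j\ne i$, every monomial of $f_j$ meets column $j$. So $\chi_S$ occurs in at most $|S|+1$ of the $f_j$. Apply Cauchy–Schwarz to each coefficient, and note that multiplication by $x_{\mu j}$ permutes the monomials and changes degrees by one:

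$$\|e_{\mu i}\|^2\le\sum_j\sum_S(|S|+1)\hat f_j(S)^2\le\sum_j\sum_S(|S|+2)\,\widehat{\Delta^\mu_{ij}}(S)^2 .$$

Now (3) gives $\|e\|=O(1)$.

For (2), apply Cauchy–Schwarz to the sum defining $r_{\mu i}$ and use (1):

$$\|r\|^2\le n\sum_{i\ne j}\|L_jW_{ij}\|^2 .$$

For $j\ne i$, the projection $N_i$ commutes with $f\mapsto\mathbb E_j[x_{\mu j}f]$, because they act on different columns. The same estimate therefore gives

$$\|Nr\|^2\le n\sum_{i\ne j}\|L_jN_iW_{ij}\|^2\le n\sum_{i\ne j}\|N_iW_{ij}\|^2=n\sum_{i\ne j}\|N_jW_{ij}\|^2 .$$

The sums run over ordered pairs, and the last equality uses $W_{ij}=W_{ji}$. Adding the two bounds gives $\|r\|^2+\|Nr\|^2\le n\|W\|^2$, which is (2). ∎

*Contribution to the bound.* The coefficient 2 in (2) is the whole gain over unconstrained couplings. To use it, we test the fields against an array with a substantial nonlinear part.

**Theorem D** (The correction is not linear)**.** Put $\lambda_{\mu i}=x_{\mu i}|z_{\mu i}|-z_{\mu i}$ and $\beta=\sqrt{2/\pi}$. Then $x_{\mu i}\lambda_{\mu i}\ge0$, and

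$$\langle\lambda,z\rangle=-\|z\|^2,\qquad\|\lambda\|^2=2\|z\|^2,\qquad\|L\lambda\|^2\le(1+\beta)\|z\|^2+o(m).$$

*Proof.* The sign condition is immediate. The two identities hold because $x_{\mu i}$ is a uniform sign independent of $z_{\mu i}$.

Let $\ell=Lz$. For fixed $(\mu,i)$,

$$\ell_{\mu i}=\sum_{\nu\ne\mu}c_\nu x_{\nu i},\qquad c_\nu=\mathbb E_i[x_{\nu i}z_{\mu i}],$$

and the $c_\nu$ do not depend on column $i$. Put $d_{\mu i}=\max_{\nu\ne\mu}|c_\nu|$.

*Step 1: $\|d\|^2=o(m)$.* Set

$$g=\rho\,\mathbb E^\mu V_{ii}+\sum_{j\ne i}x_{\mu j}\,\mathbb E^\mu V_{ij},\qquad g_\nu=\mathbb E_i[x_{\nu i}g].$$

Then $\|g\|\le\|V_i\|$ and $T_\rho g=\rho z_{\mu i}$. The map $f\mapsto\mathbb E_i[x_{\nu i}f]$ either kills a monomial or lowers its degree by one, so $c_\nu=T_\rho g_\nu$.

The function $g$ is invariant under permutations of the rows other than $\mu$. The $g_\nu$ with $\nu\ne\mu$ thus have equal norms, and (1) gives $\|g_\nu\|^2\le\|V_i\|^2/(m-1)$. By (T3), with $q=1+\rho^{-2}>2$,

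$$\mathbb E\,d_{\mu i}^2\le\Big(\sum_{\nu\ne\mu}\mathbb E|c_\nu|^q\Big)^{2/q}\le(m-1)^{2/q-1}\|V_i\|^2 .$$

Summing gives $\|d\|^2\le m(m-1)^{2/q-1}=o(m)$.

*Step 2: the linear part.* Put $a_{\mu i}=\mathbb E_i|z_{\mu i}|$. Since $|z_{\mu i}|$ does not involve $x_{\mu i}$, we have $(L\lambda)_{\mu i}=a_{\mu i}x_{\mu i}-\ell_{\mu i}$, and the two terms are orthogonal. Thus

$$Q:=\|L\lambda\|^2=\|a\|^2+\|\ell\|^2=\langle|z|,a\rangle+\langle z,\ell\rangle\le\|z\|\,\big\|a+|\ell|\big\| .$$

Applying (T4) in column $i$ gives $\mathbb E_i|\ell_{\mu i}|\le\beta(\mathbb E_i\ell_{\mu i}^2)^{1/2}+C_0d_{\mu i}$. Now $a_{\mu i}$ does not depend on that column, and $\|a\|\le\|z\|\le\sqrt m$. By Step 1,

$$\big\|a+|\ell|\big\|^2\le Q+2\beta\|a\|\|\ell\|+2C_0\|a\|\|d\|\le(1+\beta)Q+o(m).$$

So $Q^2\le(1+\beta)\|z\|^2Q+o(m^2)$, which gives $Q\le(1+\beta)\|z\|^2+o(m)$. ∎

*Contribution to the bound.* Since $u_*=(3+\beta)/2$, we obtain the estimate dual to (2):

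$$\|L\lambda\|^2+\tfrac12\|N\lambda\|^2=\tfrac12\big(\|\lambda\|^2+\|L\lambda\|^2\big)\le u_*\,m\|W\|^2+o(m). \tag{4}$$

**Theorem E** (Storage fails above $u_*$)**.** For every fixed $u>u_*=\frac32+\frac1{\sqrt{2\pi}}$, we have $p_n(\lfloor un\rfloor)\to0$. Consequently $\alpha_-\le\alpha_+\le u_*<1.9$.

*Proof.* Subsets of a stored set are stored, so $p_n(m)$ is nonincreasing in $m$ and we may assume $u\le2$. Take the rule $V$ of Theorem B, fix $\rho\in[\frac12,1)$, and put $W=T_\rho V$. Then $\|W\|\le1$ and $\|\lambda\|\le\sqrt{2m}$.

The sign condition in Theorem D gives $\lambda_{\mu i}Z_{\mu i}=|\lambda_{\mu i}|Y_{\mu i}$. With $Z=z+r+e$, Theorems C and D yield

$$-\sqrt{2m}\,\|Y_-\|\le\langle\lambda,Z\rangle=-m\|W\|^2+\langle\lambda,r\rangle+O(\sqrt m).$$

By Cauchy–Schwarz, (2) and (4),

$$\langle\lambda,r\rangle\le\big(\|L\lambda\|^2+\tfrac12\|N\lambda\|^2\big)^{1/2}\big(\|Lr\|^2+2\|Nr\|^2\big)^{1/2}\le\sqrt{u_*mn}\,\|W\|^2+o(m).$$

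Combine these and divide by $m$:

$$\big(1-\sqrt{u_*/u}\big)\|W\|^2\le\sqrt{2/m}\;\|Y_-\|+o(1).$$

The factor on the left is positive. Inserting Theorem B and letting $n\to\infty$, we get

$$\big(1-\sqrt{u_*/u}\big)\,c^2\,\limsup_n\bar p_n^{\,2}\le\sqrt{2C(1-\rho)} .$$

Neither $c$ nor $C$ depends on $\rho$, so letting $\rho\to1$ proves $\bar p_n\to0$.

Conditioned on being distinct, the rows of $X$ form a uniform $m$-element set. Hence $|p_n(m)-\bar p_n|\le\binom m22^{-n}\to0$. ∎

*Meaning.* Taking $u=2-10^{-29}$ gives the probability bound of [R26] with 0 in place of $3.2\cdot10^{-15}$. Taking $u=1.999999$ gives the claim of *upper_bound_3*, and $u=1.9$ gives the bound that the report left open.

## What remains open

We do not claim that $u_*$ is sharp, and we give no rate of convergence. The argument neither improves the lower bound $\alpha_-\ge1$ recorded in [R26] nor decides whether $\alpha_-=\alpha_+$.

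## Appendix. Four classical inequalities

Here $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, and the coefficients $v_j$ are real.

**(T1) Operator norm** [V18, Thm 4.4.5]. There is an absolute $K\ge1$ such that, for $m\ge n$, an $m\times n$ matrix of independent uniform signs has operator norm at most $K\sqrt m$ with probability at least $1-2e^{-m}$.

**(T2) Littlewood–Offord–Erdős inequality** [E45]. If at least $k$ of the $v_j$ have modulus at least $b>0$, then $\sum_jv_j\epsilon_j$ lies in any given interval of length $b$ with probability at most $k^{-1/2}$.

**(T3) Hypercontractivity** [B70; O14, Ch. 9]. For a real function $f$ of finitely many independent uniform signs, $0<\rho<1$ and $q=1+\rho^{-2}$,

$$(\mathbb E|T_\rho f|^q)^{1/q}\le(\mathbb Ef^2)^{1/2}.$$

**(T4) Mean central limit theorem** [G10]. There is an absolute $C_0$ with

$$\mathbb E\Big|\sum_jv_j\epsilon_j\Big|\le\sqrt{2/\pi}\,\|v\|_2+C_0\max_j|v_j| .$$

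Indeed, for unit $v$ the $L^1$ Berry–Esseen theorem bounds the Wasserstein-1 distance from the sum to a standard Gaussian by $C_0\sum_j|v_j|^3\le C_0\max_j|v_j|$. Test against $t\mapsto|t|$ and rescale.

**Literature.** The capacity 2 of a single neuron goes back to Cover [C65]. Gardner, Gutfreund and Yekutieli [GGY89] studied the effect of symmetry by a statistical-mechanics calculation for strongly diluted networks.

Several ideas above are borrowed. Steps 1 and 2 of Theorem A follow the sparse/spread net method of [LPRT05, RV08], and Step 2 is a qualitative relative of Theorem R in [R26]. Damping high degrees by noise and then applying hypercontractivity is standard in Boolean analysis [MOO10, O14]. The split into cavity field and reaction comes from the cavity method, which Mézard [M89] applied to storage. The array $\lambda$ is modelled on the optimal multiplier in the Gaussian analysis of the perceptron [S13]. The bound $\|r\|^2\le n\|W\|^2$ is analogous to the Wasserstein bound for projections of Gaussian data in [MZ22]. We know of no earlier source for the smoothing reduction in this problem or for inequality (2).
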